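# Inner polyhedral approximations for forms on the $l_1$-sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov showed that $O(n^2)$ test points give a constant relative accuracy for all quadratic forms on the unit $l_1$-sphere in $R^n$. We determine how far this extends to forms of degree $d$. For fixed $d$, fixed relative error $\mu$ and $n\to\infty$, we find the exponent of $n$ in the size of the smallest inner approximation, up to an absolute constant factor. As $d\to\infty$ and $\mu\to0$, this exponent is asymptotic to $d^2\ln^2d/(\pi^2\mu)$. The lower bounds come from explicit forms.

## 1 Introduction

In [1], Nesterov approximated quadratic problems on a simplex by testing the vertices and the midpoints of the edges. He then introduced *inner approximations* of convex sets and applied their calculus to the sphere
$$\Sigma_n=\{x\in R^n:\ \|x\|_1=1\}.$$
Although this set consists of $2^n$ simplices, $O(n^2)$ points are still enough. We ask what this approach costs for an arbitrary degree and accuracy.

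Fix $d\ge2$ and let $\mathcal P=\mathrm{Conv}\{x^{\otimes d}:x\in\Sigma_n\}$. Following [1], a pair of sets $A^+,A^-\subseteq\mathcal P$ is an inner approximation with *relative error* $\mu$ if
$$\mathcal P\subseteq \mathrm{Conv}\,((1+\mu)A^+-\mu A^-).$$
Denote by $N(n,d,\mu)$ the least cardinality of $A^+\cup A^-$. The elements of these sets need not have rank one.

A form (homogeneous polynomial) $f$ of degree $d$ is a linear function on $\mathcal P$. Let $f^*,f_*$ be its maximum and minimum on $\mathcal P$, and let $\psi^*,\psi_*$ be those on a finite set $A\subseteq\mathcal P$. Comparing support functions, we see that $N(n,d,\mu)$ is the least size of $A$ such that
$$f^*-\psi^*\le\mu(\psi^*-\psi_*)\quad\text{for all forms $f$ of degree $d$.}\tag{1}$$
In this case $\psi^*$ has relative accuracy $\frac{\mu}{1+\mu}$, that is, $f^*-\psi^*\le\frac{\mu}{1+\mu}(f^*-f_*)$.

Finer grids on the simplex were studied in [2, 3, 4, 5]. Applied to each facet of $\Sigma_n$, the bound of [4, 5] gives $N(n,d,\mu)=O(n^r)$ with $r=O(4^dd^{d+2}/\mu)$ for $\mu\le1$. Zhandry's interpolation bound [6] would reduce this to $O(d^3/\mu)$. We have not found in the literature a lower bound beyond the dimension count $\Omega(n^d)$. Related discretization problems for product sets are treated in [7].

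We show that for $\mu\le1$ the true exponent has order $d^2\ln^2d/\mu$. The logarithm comes from the inequality of Harris [8]: derivatives of a bounded form on a real normed space cost a factor $O(d\ln d)$ each. This order is attained [9]. Harris's inequality and the random sampling of [3, 5] together yield an upper bound of the right order for $\mu\le1$.

Our main contribution is the lower bound. Here a large derivative along one line is not enough: we need a form whose maximum is missed by *all* sparse points. We also find the leading constant, and the order of the exponent for $\mu>1$. Our lower bounds apply to inner approximations, and not to arbitrary algorithms.

Section 2 states the bounds and reduces their lower parts to a question on sparse points. Section 3 constructs the forms, and Section 4 gives the matching test sets. Section 5 treats the quadratic case and centrally symmetric polytopes.

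## 2 Bounds for the sphere

Below, $c$ and $C$ denote positive absolute constants, which may vary from line to line. Define
$$L=\min\{\ln(1+\mu),\,d\},\qquad \Phi=\frac{d^2}{L}\,\ln^2\frac{ed}{\max\{1,L\}},\qquad D=\frac2\pi\,d\ln d .$$

**Theorem 1** *For all $d\ge2$, $\mu>0$ and $n\ge n_0(d,\mu)$ we have*
$$n^{c\Phi}\le N(n,d,\mu)\le n^{C\Phi}.$$

**Theorem 2** *For every $\epsilon\in(0,1)$ there exist $d_0$ and $\mu_0>0$ such that, for $d\ge d_0$, $0<\mu\le\mu_0$ and $n\ge n_0(d,\mu,\epsilon)$,*
$$(1-\epsilon)\frac{d^2\ln^2d}{\pi^2\mu}\ \le\ \frac{\ln N(n,d,\mu)}{\ln n}\ \le\ (1+\epsilon)\frac{d^2\ln^2d}{\pi^2\mu}.$$

The main term in Theorem 2 equals $D^2/(4\mu)$. Call a vector *$k$-sparse* if it has at most $k$ nonzero coordinates.

**Lemma 1** *Let $f$ be a form of degree $d$ in $p$ variables, with $\beta\le f\le\alpha$ at all $k$-sparse points of the unit $l_1$-ball. If*
$$\max_{\Sigma_p}f>\alpha+\mu(\alpha-\beta),$$
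*then $N(n,d,\mu)=\Omega(n^{k+1})$ as $n\to\infty$.*

**Proof:**
Let $M=\max_{\Sigma_p}|f|$ and fix $\eta>0$. By uniform continuity, there is $\delta>0$ such that $\beta-\eta\le f(y)\le\alpha+\eta$ whenever $\|y\|_1\le1$ and at most $k$ coordinates of $y$ exceed $\delta$ in absolute value.

For a set $S$ of $p$ indices, call $x\in\Sigma_n$ *bad* if its restriction $x_S$ has more than $k$ such large coordinates. Any $x\in\Sigma_n$ has at most $1/\delta$ large coordinates. Hence, for a uniformly random $S$, it is bad with probability at most $(p/(\delta n))^{k+1}$.

Represent each element of $A$ as the mean of $x^{\otimes d}$ under a probability measure on $\Sigma_n$. If $|A|\le\eta(\delta n/p)^{k+1}$, then for some $S$ each of these measures gives mass at most $\eta$ to the bad points. Since $\beta\le0\le\alpha$, the form $x\mapsto f(x_S)$ has
$$\psi^*\le\alpha+(1+M)\eta,\qquad\psi_*\ge\beta-(1+M)\eta.$$
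For a small $\eta$, independent of $n$, this contradicts (1). $\square$

Call a sequence of forms of degree $d$, in any numbers of variables, *normalized* if the lower limit of their maxima on the unit $l_1$-spheres is at least one. Lemma 1 with $\alpha=-\beta=\theta$ gives the following.

**Corollary 1** *If all forms of a normalized sequence satisfy $|f|\le\theta<\frac1{1+2\mu}$ at the $k$-sparse points of the sphere, then $N(n,d,\mu)=\Omega(n^{k+1})$.*

Applying Lemma 1 to $x^{(1)}\cdots x^{(d)}$, with $k=d-1$ and $\alpha=\beta=0$, we also get
$$N(n,d,\mu)=\Omega(n^d)\quad\text{for every }\mu.\tag{2}$$

## 3 Extremal forms

The lower bounds rest on the following example.

**Theorem 3** *For every $\epsilon\in(0,1)$ there exist $\gamma>0$ and $d_0$ with the following property. For each $d\ge d_0$ there is a normalized sequence of forms $f_p$ of degree $d$ such that*
$$|f_p(x)|\le1-\min\Big\{(1-\epsilon)\frac{D^2}{2k},\ \gamma\Big\}$$
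*for all $k\ge1$ and all $k$-sparse $x\in\Sigma_p$.*

We use two lemmas. The first gives a binary form which oscillates with frequency close to $D$, but grows like a hyperbolic cosine. The second cancels this growth. Fix $\epsilon\in(0,1)$ and put
$$m=\Big\lfloor \frac d{\ln d}\Big\rfloor,\quad s=d-m,\quad a=s-1,\quad B=\tfrac12(1-\epsilon)^3D^2,\quad\delta=1-\frac{\sin(\epsilon^2)}{\epsilon^2}.$$

**Lemma 2** *For $d$ large enough there is a binary form $G$ of degree $m$ with $G(1,0)=1$ and*
$$|G(v,u)|\le\cosh(au)\,\big(1-\min\{Bu^2,\delta\}\big),\qquad |v|\le1,\ u\in R.$$

**Proof:**
Let $\lambda_j=\frac{2a}{\pi j}$. Split $\{1,\dots,m\}$ into $I_1=\{j\le d^\epsilon\}$ and its complement $I_2$. For $l=1,2$ define
$$E_l(v,u)=\prod_{j\in I_l}(v+\mathrm i\lambda_ju),\qquad D_l=\sum_{j\in I_l}\lambda_j,\qquad\phi_l(w)=\sum_{j\in I_l}\arctan(\lambda_jw).$$
As $d\to\infty$, we have $D_1/D\to\epsilon$ and $D_2/D\to1-\epsilon$. So we can assume that $D_1\ge\epsilon D_2$ and $\frac12(1-\epsilon^2)D_2^2\ge B$. Take
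$$G(v,u)=v\cdot\frac{\mathrm{Im}\,E_1(v,u)}{D_1u}\cdot\mathrm{Re}\,E_2(v,u).$$
Since $\mathrm{Im}\,E_1$ is odd in $u$, this is a form of degree $m$, and $G(1,0)=1$.

By continuity, it suffices to consider $uv\ne0$. With $w=|u/v|\ge|u|$,
$$|G(v,u)|=\prod_{j=1}^m(v^2+\lambda_j^2u^2)^{1/2}\cdot\frac{|\sin\phi_1(w)|}{D_1w}\cdot|\cos\phi_2(w)|.\tag{3}$$
By Euler's product, the square of the first factor is at most $\frac{\sinh(2au)}{2au}\le\cosh^2(au)$. The other two factors are at most one, because $0\le\phi_1(w)\le D_1w$.

Suppose $D_2w\le\epsilon$. From $t-t^3/3\le\arctan t\le t$ we get $(1-\epsilon^2/3)D_2w\le\phi_2(w)\le\epsilon$. Therefore
$$|\cos\phi_2(w)|\le1-\tfrac12\big(1-\tfrac{\epsilon^2}{12}\big)\phi_2(w)^2\le1-\tfrac12(1-\epsilon^2)D_2^2w^2\le1-Bu^2.$$

Suppose $D_2w>\epsilon$. Then $t=D_1w>\epsilon^2$. The second factor in (3) is at most $\sin(\min\{t,\pi/2\})/t$. This function decreases in $t$, so the factor is at most $1-\delta$. $\square$

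For a set of indices $T$, write $x^T=\prod_{i\in T}x^{(i)}$. Let $\chi(y)=e^{-y}(\sinh y-y)$. Since $\chi'(y)=e^{-y}(e^{-y}-1+y)$, this function increases strictly on $[0,\infty)$, from $0$ to $\frac12$.

**Lemma 3** *For any non-negative $x\in\Sigma_p$ we have*
$$s!\sum_{|T|=s}x^T\prod_{i\notin T}\cosh(ax^{(i)})\le\prod_{i=1}^p\big(1-\chi(ax^{(i)})\big).$$

**Proof:**
Let $(K_1,\dots,K_p)$ be multinomial with $s$ trials and probabilities $x$. The left-hand side equals $\mathbb E\prod_i\omega_i(K_i)$, where
$$\omega_i(K)=(\cosh(ax^{(i)})-1)\,\mathbf 1_{K\le0}+\mathbf 1_{K\le1}.$$
Mallows's inequality [10] states that $\Pr(K_i\le b_i\text{ for all }i)\le\prod_i\Pr(K_i\le b_i)$ for any numbers $b_i$. Expanding the product and applying this to each term, we get $\mathbb E\prod_i\omega_i(K_i)\le\prod_i\mathbb E\,\omega_i(K_i)$. Finally, with $t=x^{(i)}$ and $y=at$,
$$\mathbb E\,\omega_i(K_i)=(1-t)^a\big[(1-t)\cosh y+t+y\big]\le e^{-y}(\cosh y+y)=1-\chi(y).\qquad\square$$

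**Proof of Theorem 3.** Let $\sigma_i$ be independent uniform signs. Define
$$f_p(x)=s!\sum_{|T|=s}x^T\ \mathbb E\,G\Big(\sum_{i=1}^px^{(i)},\,U_T\Big),\qquad U_T=\sum_{i\notin T}\sigma_ix^{(i)}.$$
(The idea of sampling a table $T$ before applying an oscillating polynomial comes from the collision algorithm of [11].) This is a form of degree $s+m=d$. At $x=(\frac1p,\dots,\frac1p)$ we have $s!\sum_Tx^T\to1$, $|U_T|\le1$ and $\mathbb EU_T^2\to0$ as $p\to\infty$. Hence $f_p(x)\to1$, and the sequence is normalized.

Let $x\in\Sigma_p$ be $k$-sparse, and let $z$ be the vector of absolute values of its coordinates. Of the two factors in Lemma 2, one is nondecreasing and the other is nonincreasing in $|u|$. By Chebyshev's covariance inequality,
$$\mathbb E\Big|G\Big(\sum_ix^{(i)},U_T\Big)\Big|\le\big(1-\mathbb E\min\{BU_T^2,\delta\}\big)\prod_{i\notin T}\cosh(az^{(i)}).$$
Lemma 3 now gives
$$|f_p(x)|\le\Big(1-\min_T\mathbb E\min\{BU_T^2,\delta\}\Big)\prod_i\big(1-\chi(az^{(i)})\big).\tag{4}$$

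If some $z^{(i)}>\epsilon/s$, then $|f_p(x)|\le1-\chi(\epsilon/2)$.

Otherwise $\sum_{i\notin T}z^{(i)}\ge1-\epsilon$ for every $T$, and sparsity gives $\mathbb EU_T^2\ge(1-\epsilon)^2/k$. Put
$$Y=U_T^2/\mathbb EU_T^2,\qquad b=\min\{(1-\epsilon)^2B/k,\ \epsilon\delta\}.$$
Then $\mathbb EY=1$ and $\mathbb EY^2\le3$. Since $\min\{t,\delta\}\ge t-t^2/(4\delta)$,
$$\mathbb E\min\{BU_T^2,\delta\}\ge\mathbb E\min\{bY,\delta\}\ge b-\frac{3b^2}{4\delta}\ge(1-\epsilon)b.$$

In both cases, (4) yields $|f_p(x)|\le1-\min\{(1-\epsilon)^6D^2/(2k),\gamma\}$, where $\gamma>0$ depends only on $\epsilon$. Replacing $\epsilon$ by $\epsilon/6$ completes the proof. $\square$

For large $\mu$ we multiply such forms over disjoint blocks of variables. A similar splitting is used for approximate degree in [12].

**Lemma 4** *There is an absolute constant $c_1\in(0,1]$ with the following property. For all integers $d\ge2$ and $1\le t\le d/2$, some normalized sequence of forms of degree $d$ satisfies*
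$$|f(x)|\le\exp\Big(-c_1\min\Big\{t,\ \frac{d^2\ln^2(ed/t)}k\Big\}\Big)$$
*for all $k\ge1$ and all $k$-sparse points of the sphere.*

**Proof:**
First let $t=1$. For large $d$, use Theorem 3 with $\epsilon=\frac12$. For the finitely many other degrees, use
$$\Big(\sum_{i\ne j}x^{(i)}x^{(j)}\Big)\Big(\sum_ix^{(i)}\Big)^{d-2}.$$
These forms are normalized, and their absolute values are at most $1-\|x\|_2^2\le1-1/k$. This proves the case $t=1$ with some constant $c_0\le1$.

In general, write $d=m_1+\dots+m_t$ with $m_j\ge\lfloor d/t\rfloor\ge2$. Take the forms $g_j$ of degree $m_j$ from the case $t=1$, on disjoint blocks of variables $x_1,\dots,x_t$, and put
$$f(x)=\prod_{j=1}^tg_j\Big(\frac d{m_j}x_j\Big).$$
Choosing for $x_j$ a maximizer of $g_j$ scaled by $m_j/d$, we see that this sequence is normalized.

On the sphere, $\prod_j(d\|x_j\|_1/m_j)^{m_j}\le1$ by the weighted arithmetic-geometric mean inequality. If $x$ is $k$-sparse, at least $t/2$ blocks have at most $2k/t$ nonzero coordinates. Also, $m_j\ln(em_j)\ge\frac d{4t}\ln\frac{ed}t$. Multiplying the bounds for the blocks, we get the statement with $c_1=c_0/64$. $\square$

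**Proof of the lower bounds in Theorems 1 and 2.** For Theorem 2, let $2\mu\le\gamma$ and $k=\lfloor(1-\epsilon)D^2/(4\mu)\rfloor$. By Theorem 3, Corollary 1 applies with $\theta=1-2\mu$.

For Theorem 1, put $\ell=\ln(1+\mu)$ and $t=\lceil2\ell/c_1\rceil$. If $t>d/2$, then $L\ge cd$. Hence $\Phi\le Cd$, and (2) suffices.

If $t\le d/2$, then $L=\ell$. Take
$$k=\big\lfloor c_1d^2\ln^2(ed/t)/(2\ell)\big\rfloor\ge1.$$
By Lemma 4, Corollary 1 applies with $\theta=(1+\mu)^{-2}$. Since $t\le C\max\{1,L\}$ and $\ln(ed/t)\ge1$, we have $k+1\ge c\Phi$. $\square$

## 4 Matching test sets

Let $q=\lceil e^{12}d\rceil$ and $n\ge q$. Form the set $A_r$ from

- all $x\in\Sigma_n$ such that $jx$ is an integer vector for some $j\in\{1,\dots,r\}$;
- the $2^q$ points $\frac1q(\pm1,\dots,\pm1,0,\dots,0)$ supported on the first $q$ coordinates.

For fixed $d$ and $r$ we have $|A_r|=O(n^r)$. We identify $x$ with $x^{\otimes d}$ and compute $\psi^*,\psi_*$ on $A_r$. For a nonzero form $f$ of degree $d$, denote
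$$M=\max_{\Sigma_n}|f|,\qquad V=f^*-f_*,\qquad W=\psi^*-\psi_*.$$

We need two estimates of the type studied in [8, 9]. They are proved in the Appendix. Let $\nu(t)=|t|+|1-t|$.

**Lemma 5**

1. *If $x\in\Sigma_n$, $0<\eta\le1$, and $w$ is a complex vector with $\|w\|_1\le\eta$, then $|f(x+w)|\le M\exp(4d\eta\ln(e/\eta))$.*
2. *If a polynomial $g$ satisfies $|g(t)|\le5\nu(t)^d-4$ for all real $t$, then $|g''(0)|\le(1+o(1))D^2$ as $d\to\infty$, uniformly in $g$.*

The next lemma shows that a form cannot be nearly constant on $\Sigma_n$.

**Lemma 6** *We have $\max_{A_r}|f|\le W+e^{-5d}M$ and $M\le2V$.*

**Proof:**
Let $\bar f$ be the mean of $f$ over the $2^q$ points above. By the polarization formula, the entries of the symmetric tensor of $f$ are at most $Md^d/d!\le e^dM$ in absolute value. An entry contributes to $\bar f$ only if its indices can be split into equal pairs. There are at most $(dq)^{d/2}$ such entries. Thus
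$$|\bar f|\le M(e^2d/q)^{d/2}\le e^{-5d}M.$$
Since $\bar f\in[\psi_*,\psi^*]\subseteq[f_*,f^*]$, we get the first inequality and also $M\le V+e^{-5d}M$. $\square$

Fix $x\in\Sigma_n$. Let $\zeta_1,\zeta_2,\dots$ be independent random vectors, equal to the signed coordinate vector $\mathrm{sign}(x^{(i)})e_i$ with probability $|x^{(i)}|$. Then $\mathbb E\zeta_j=x$, and the average $\xi_r$ of the first $r$ of them belongs to $A_r$. As in [6], we regard $\mathbb Ef(\xi_r)$ as a polynomial in $1/r$. For an integer $J\in[1,d]$ put
$$\rho_J=\frac{J}{64\,d^2\ln^2(ed/J)}.$$

**Lemma 7** *There is a polynomial $h$ such that $h(1/r)=\mathbb Ef(\xi_r)$ for all $r\ge1$,*
$$h(0)=f(x),\qquad h'(0)=\tfrac12\,\mathbb E\,\frac{d^2}{dt^2}f\big(x+t(\zeta_1-x)\big)\Big|_{t=0},$$
*and $|h(t)|\le e^{8J}M$ for all $J\in\{1,\dots,d\}$ and all complex $t$ with $|t|\le\rho_J$.*

**Proof:**
Let $\alpha(l_1,\dots,l_b)$ be the coefficient of $z_1^{l_1}\cdots z_b^{l_b}$ in
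$$\mathbb Ef\Big(x+\sum_{j=1}^bz_j(\zeta_j-x)\Big).$$
It vanishes if some $l_j=1$, because $\mathbb E(\zeta_j-x)=0$. For $t=1/r$ we have $\binom rb=\frac{t^{-b}}{b!}\prod_{j=0}^{b-1}(1-jt)$. Group the terms of $\mathbb Ef(\xi_r)$ by the number $b$ of samples that they involve. We obtain $\mathbb Ef(\xi_r)=h(1/r)$, where
$$h(t)=f(x)+\sum_{1\le b\le d/2}\frac{\prod_{j=0}^{b-1}(1-jt)}{b!}\sum_{l_1,\dots,l_b\ge2}\alpha(l_1,\dots,l_b)\,t^{\,l_1+\dots+l_b-b}.$$
This also gives $h(0)$ and $h'(0)=\alpha(2)$.

Let $\tau=1/(8d\ln(ed/J))$, so that $\rho_J=J\tau^2$. On the polydisc $|z_j|\le\tau$, item 1 of Lemma 5 applies with $\eta=2b\tau\le1$. By concavity, $\eta\ln(e/\eta)\le J/d+\eta\ln(d/J)$. Cauchy's estimate therefore gives
$$|\alpha(l_1,\dots,l_b)|\le Me^{4J+b}\,\tau^{-(l_1+\dots+l_b)}.$$
If $|t|\le\rho_J$, then $|t|\le\tau/8$. Hence $\sum_{l\ge2}\tau^{-l}|t|^{l-1}\le\frac87J$, and $|1-jt|\le\frac{129}{128}$ for $j\le d/2$. Since $e\cdot\frac87\cdot\frac{129}{128}<4$,
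$$|h(t)|\le Me^{4J}\sum_{b\ge0}\frac{(4J)^b}{b!}=e^{8J}M.\qquad\square$$

For $d=2$ we have $h(0)=2h(\frac12)-h(1)$, which is the identity behind Section 3 of [1]. In general, we extrapolate from $J$ values of $h$.

**Lemma 8** *Let $H=2e^8+1$. If $r\ge(2H+2)/\rho_J$, then $M\le4e^{4J}W$.*

**Proof:**
Choose $x$ with $|f(x)|=M$. Put $Q=\lceil H/(J\rho_J)\rceil$ and $r_j=Q(J+j)$ for $j=1,\dots,J$. Then $r_j\le r$ and $t_j=1/r_j\le\rho_J/H$. Let $\hat h$ be the polynomial of degree less than $J$ which interpolates $h$ at the points $t_j$. By Hermite's formula,
$$|h(0)-\hat h(0)|=\Big|\frac1{2\pi\mathrm i}\oint_{|z|=\rho_J}\frac{h(z)}z\prod_{j=1}^J\frac{-t_j}{z-t_j}\,dz\Big|\le\frac{e^{8J}M}{(H-1)^J}\le\frac M2.$$
Moreover, $\hat h(0)=\sum_jw_jh(t_j)$ with $w_j=\prod_{l\ne j}\frac{r_j}{r_j-r_l}$, and
$$\sum_j|w_j|=\sum_{j=1}^J\frac{(J+j)^{J-1}}{(j-1)!\,(J-j)!}\le\frac{(4J)^{J-1}}{(J-1)!}\le e^{4J}.$$
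Each $h(t_j)$ is an average of values of $f$ on $A_r$. By Lemma 6 and $J\le d$,
$$M\le2e^{4J}(W+e^{-5d}M)\le2e^{4J}W+M/2.\qquad\square$$

**Proof of the upper bound in Theorem 1.** Suppose first that $\ln(1+\mu)>8$. Take $J=\lceil L/16\rceil$ and $r=\lceil(2H+2)/\rho_J\rceil\le C\Phi$. Then $8J\le\ln(1+\mu)$, and Lemma 8 gives
$$f^*-\psi^*\le2M\le8e^{4J}W\le\mu W.$$

Now let $\ln(1+\mu)\le8$, and let $x$ maximize $f$. By Lemma 7 with $J=1$, the coefficient of $t^j$ in $h$ is at most $e^8M\rho_1^{-j}$ in absolute value. For $r\ge(2H+2)/\rho_1$, this bound and Lemma 8 give
$$f^*-\psi^*\le h(0)-h(1/r)\le\frac{2e^8M}{r\rho_1}\le\frac{8e^{12}}{r\rho_1}\,W.$$
Thus (1) holds for some $r\le Cd^2\ln^2(ed)\max\{1,1/\mu\}\le C\Phi$. $\square$

**Proof of the upper bound in Theorem 2.** Let $x$ maximize $f$. The line $y(t)=(1-t)x+t\zeta_1$ lies in the affine hull of a facet of $\Sigma_n$, so $1\le\|y(t)\|_1\le\nu(t)$. Put $f_0=\frac12(f^*+f_*)$. By homogeneity and $M\le2V$,
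$$|f(y(t))-f_0|\le\tfrac V2\nu(t)^d+M(\nu(t)^d-1)\le\tfrac V2\big(5\nu(t)^d-4\big).$$
By item 2 of Lemma 5, $|h'(0)|\le(1+\frac\epsilon4)D^2V/4$ for large $d$. For $r\ge2/\rho_1$, the higher terms of $h$ contribute at most $2e^8M/(r\rho_1)^2\le CVD^4/r^2$ at the point $1/r$. Hence
$$f^*-\psi^*\le\theta V,\qquad\theta=\frac{D^2}{4r}\Big(1+\frac\epsilon4+\frac{CD^2}r\Big).$$
The same holds for $-f$, so $V\le W+2\theta V$. If $\theta<\frac12$, the relative error of $A_r$ is therefore at most $\theta/(1-2\theta)$.

Take $r=\lceil(1+\frac\epsilon2)D^2/(4\mu)\rceil$. Then $D^2/r\le4\mu$. For $\mu\le\mu_0(\epsilon)$ the above conditions on $r$ and $\theta$ hold, and we have $\theta/(1-2\theta)\le\mu$ and $r<(1+\epsilon)D^2/(4\mu)$. $\square$

## 5 Some consequences

In the quadratic case, Lemma 1 gives the exact exponent. In particular, the error $\mu=1$ in Theorem 4 of [1] cannot be reduced by a fixed amount with $o(n^3)$ points.

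**Theorem 4** *For fixed $\mu>0$ we have $N(n,2,\mu)=\Theta(n^{k+1})$, where $k=\lceil1/\mu\rceil$.*

**Proof:**
For $d=2$ the polynomial $h$ is affine, so $h(0)=(1+\frac1k)h(\frac1{k+1})-\frac1kh(1)$. Hence $A_{k+1}$ satisfies (1); this is the grid bound of [2, 3].

For $k=1$ the lower bound is (2). For $k\ge2$ take $f(x)=(\sum_ix^{(i)})^2-2\|x\|_2^2$. Let $u$ and $v$ be the $l_1$-norms of the positive and negative parts of $x$. On the unit ball,
$$f(x)\ge(u-v)^2-2u^2-2v^2=-(u+v)^2\ge-1.$$
At its $k$-sparse points $f\le1-2/k$, while $\max_{\Sigma_p}f\ge1-2/p$. Since $\mu(k-1)<1$, Lemma 1 applies for large $p$. $\square$

Finally, we give a counterpart of Theorem 6 of [1].

**Theorem 5** *The upper bounds of Theorems 1 and 2 hold, under the same conditions, for forms of degree $d$ on any polytope $\mathcal F=\mathrm{Conv}\{\pm x_1,\dots,\pm x_n\}$. If $x_1,\dots,x_n$ are linearly independent, the lower bounds hold as well.*

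**Proof:**
The matrix $X=(x_1,\dots,x_n)$ maps the unit $l_1$-ball onto $\mathcal F$. The maximum of $f$ on $\mathcal F$ is either zero or the maximum of $f(X\lambda)$ over $\lambda\in\Sigma_n$. Therefore the test set $X(A_r)\cup\{0\}$ inherits (1).

In the independent case, $\mathcal F$ is linearly isomorphic to the ball. The proof of Lemma 1 applies without change to measures on the ball. $\square$

## References

[1] Yu. Nesterov, "Global quadratic optimization on the sets with simplex structure," CORE Discussion Paper, 1999.

[2] I.M. Bomze and E. de Klerk, "Solving standard quadratic optimization problems via linear, semidefinite and copositive programming," *J. Global Optim.*, 24 (2002) 163–185.

[3] Yu. Nesterov, "Random walk in a simplex and quadratic optimization over convex polytopes," CORE Discussion Paper 2003/71.

[4] E. de Klerk, M. Laurent and P.A. Parrilo, "A PTAS for the minimization of polynomials of fixed degree over the simplex," *Theoret. Comput. Sci.*, 361 (2006) 210–225.

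[5] E. de Klerk, M. Laurent and Z. Sun, "An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex," *Math. Program.*, 151 (2015) 433–457.

[6] M. Zhandry, "How to construct quantum random functions," *Proc. FOCS*, 2012.

[7] L. Becker, O. Klein, J. Slote, A. Volberg and H. Zhang, "Dimension-free discretizations of the uniform norm by small product sets," *Invent. Math.*, 2025.

[8] L.A. Harris, "A Bernstein–Markov theorem for normed spaces," *J. Math. Anal. Appl.*, 208 (1997) 476–486.

[9] Sz. Révész and Y. Sarantopoulos, "On Markov constants of homogeneous polynomials over real normed spaces," *East J. Approx.*, 9 (2003).

[10] C.L. Mallows, "An inequality involving multinomial probabilities," *Biometrika*, 55 (1968) 422–424.

[11] G. Brassard, P. Høyer and A. Tapp, "Quantum cryptanalysis of hash and claw-free functions," *Proc. LATIN*, 1998.

[12] A.A. Sherstov and J. Thaler, "Vanishing-error approximate degree and QMA complexity," arXiv:1909.07498.

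[13] R.P. Boas, *Entire Functions*, Academic Press, 1954.

## Appendix: Proof of Lemma 5

Let $S$ be a random variable with density $\frac1{\pi(1+s^2)}$. For a nonzero polynomial $g$ and real $u,v$, the Poisson inequality reads
$$\ln|g(u+\mathrm iv)|\le\mathbb E\ln|g(u+vS)|.\tag{5}$$
The function $\ln\nu(t)$ is $2$-Lipschitz. It vanishes on $[0,1]$, is at most $2|t|$ on $[-1,0]$, and is at most $\ln(3|t|)$ for $|t|\ge1$. Hence, for $0<\eta\le1$,
$$\mathbb E\ln\nu(\eta S)\le\frac\eta\pi\ln(1+\eta^{-2})+\frac{2\eta}\pi(1+\ln3)\le\frac2\pi\,\eta\ln\frac1\eta+2\eta.\tag{6}$$

1. Let $g(t)=f(x+\mathrm{Re}\,w+t\,\mathrm{Im}\,w)$, which we may assume nonzero. For real $t$,
$$|g(t)|\le M(1+\eta+\eta|t|)^d\le Me^{d\eta}\big(\nu(\eta t/2)\,\nu(-\eta t/2)\big)^d.$$
By (5), (6) and the symmetry of $S$,
$$\ln\frac{|g(\mathrm i)|}M\le d\Big(3\eta+\frac2\pi\eta\ln\frac2\eta\Big)\le4d\eta\ln\frac e\eta.$$

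2. Let $g_d$ be nonzero polynomials satisfying the assumption, along any sequence $d\to\infty$. Put $F_d(z)=g_d(z/D)$. For $y\ge0$ we have $\ln(5e^y-4)\le y+\min\{4y,\ln5\}$. Thus (5) and (6) give, for $|v|\le D$,
$$\ln|F_d(u+\mathrm iv)|\le\frac{2d}{\pi D}|v|\ln\frac D{|v|}+\frac{2d}D(|u|+|v|)+\mathbb E\min\Big\{\frac{8d}D(|u|+|vS|),\ \ln5\Big\},$$
where the first term is zero for $v=0$. We have $d/D\to0$ and $\frac{2d\ln D}{\pi D}\to1$. So the right-hand side tends to $|v|$, uniformly on bounded sets.

By Montel's theorem, every subsequence of $F_d$ has a further subsequence converging locally uniformly to an entire function $F$ with $|F(z)|\le e^{|\mathrm{Im}\,z|}$. Bernstein's inequality [13, Chapter 11] states that all derivatives of such a function are bounded by one on the real line. In particular, $|F''(0)|\le1$. Therefore $\limsup|g_d''(0)|/D^2\le1$. Since the sequence $g_d$ was arbitrary, the estimate is uniform. $\square$
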